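# The Statistical Price of Approximate Unlearning for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

When $m$ of $n$ training points are deleted adversarially, a model retrained from scratch loses accuracy. Regehr, Kamath and Lowy showed that, for smooth strongly convex optimization in dimension $d$, $(\varepsilon,\delta)$-unlearning reduces this loss only once $\varepsilon\gtrsim d$. We determine what replaces $d$ for an arbitrary real-valued hypothesis class $H$ with Lipschitz losses, with no convexity assumption. The minimax excess risk is the sampling error plus $(m/n)\rho_H(\varepsilon)$, up to logarithmic factors in the sampling error and in $\varepsilon$. Here $\rho_H(\varepsilon)$ is the smallest pointwise error with which a hypothesis can be released under $\varepsilon$-local differential privacy.

For linear predictors in high dimension the optimal risk is, up to constants, $n^{-1/2}+(m/n)\min\{1,\sqrt{\ln(n/m)/\varepsilon}\}$. Norm-bounded ReLU networks of fixed depth and any width have the same rate up to logarithms. These rates are dimension-free, and they can be polynomially smaller than those of both retraining and differential privacy. We also find the optimal risk of every class, up to logarithms, when each deleted user receives a separate guarantee. For linear predictors and networks, a privacy loss of $m/n$ per user makes unlearning statistically free up to logarithms.

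## 1 Introduction

After a deletion request, the owner of a model must produce one that looks as if the deleted records had never been collected [GGVZ19, GGHM20, SAKS21]. The people who ask to leave need not be a random sample. They may be a whole subpopulation, and a model trained without them can be much worse on the population it serves.

We study this loss in supervised learning. A learner receives $Z\sim P^n$ and competes with the best hypothesis in a class $H$. An adversary then selects $U\subseteq Z$ with $|U|\le m$. The unlearner must return an accurate predictor that is $(\varepsilon,\delta)$-indistinguishable from its output on $Z\setminus U$ alone. Throughout, $\eta:=m/n$.

Two baselines are always available. *Retraining from scratch* forgets exactly, but pays a bias of order $\eta$. *Differential privacy* (DP) for groups of size $m$ lets the owner ignore the request, but its noise affects every prediction.

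Regehr, Kamath and Lowy [RKL26] asked whether these baselines can be improved. For smooth strongly convex losses on $\mathbb R^d$ they obtained the minimax rate $1/n+\eta^2e^{-2\varepsilon/(d+2)}$, up to the condition number, and they proposed a nonconvex theory as a further goal. Their gain over retraining requires $\varepsilon\gtrsim d$, which is out of reach for large models. In that range the same rate also follows from adding suitably shaped noise at training time (Appendix A). So the better of the two baselines already attains their rate, which leaves the following open.

> **Question.** What is the minimax excess risk of $(\varepsilon,\delta)$-unlearning for a given hypothesis class? Can it be much smaller than the risk of both baselines?

**Our contributions.** The answer has the form
$$\mathfrak R_n+\frac mn\,\rho_H(\varepsilon). \tag{1}$$
The first term is the Rademacher complexity of $H$. The *sketching error* $\rho_H(b)$ measures how well $h(x)$ can be recovered from a random summary that reveals at most $b$ nats about $h$. It depends on neither the loss, the distribution nor the sample size.

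1. **Nearly tight bounds for every class.** We give a pure $\varepsilon$-unlearner with risk $O(\mathfrak R_n+\eta\rho_H(\varepsilon/K))$, where $K=O(\ln(1/\eta))$ (Theorem 1). Every $(\varepsilon,\delta)$-unlearner has risk $\Omega(\eta\rho_H(2\varepsilon+1))$, and also $\tilde\Omega(\mathfrak R_n)$ if $H$ is real-valued (Theorem 2).

2. **A sharp dimension-free rate.** For linear predictors we find the minimax risk up to constants, and for convex losses we attain it with two convex programs (Theorem 3). For example, take $m=n^{2/3}$ and $\varepsilon=n^{1/3}\ln n$. Both baselines have risk $\tilde\Omega(n^{-1/3})$. Our algorithm has risk $O(n^{-1/2})$ in any dimension, and the privacy loss of each deleted user is only $\tilde O(n^{-1/3})$.

3. **Optimal guarantees for individuals.** A large $\varepsilon$ for the whole request promises little to any one user. We therefore also require privacy loss $\varepsilon_0\le1$ for each deleted user. For every real-valued class, the minimax risk is then $\tilde\Theta(\mathfrak R_n+\max_{k\le m}(k/n)\rho_H(k\varepsilon_0))$ (Theorem 4).

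Our outputs are clipped hypotheses, which need not belong to $H$. Remark 1 shows that leaving $H$ is necessary. The results concern accuracy, and our algorithms are not faster than retraining.

*Table 1. The unlearning penalty in (1), up to constant factors. Proofs are in Section 4 and Appendix B.*

| Class | Penalty |
|---|---|
| Lipschitz losses on the unit ball of $\mathbb R^d$, convex or not | $\eta\,e^{-\tilde\Theta(\varepsilon/d)}$ |
| Linear predictors in high dimension | $\eta\min\{1,\sqrt{\ln(1/\eta)/\varepsilon}\}$ |
| Norm-bounded ReLU networks of fixed depth | $\tilde\Theta(\eta/\sqrt{1+\varepsilon})$ |
| Binary classes with one-way communication complexity $c_H\ge1$ | $\eta$ for $\varepsilon\ll c_H$; always at most $\eta\,e^{-\tilde\Omega(\varepsilon/c_H)}$ |

**Techniques.** A deleted point biases retraining by at most the range of its loss. We shrink that range before any request arrives. At training time we store a noisy summary $g$ of the trained model. Later we retrain on the retained data and confine all predictions to a narrow band around $g$. The retained data corrects the noise in $g$, and the band limits the damage done by deletions. This is why the penalty is the *product* of the sketching error and the deletion fraction. For individual guarantees we narrow the band in stages, so that the expensive late stages have low sensitivity.

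For the lower bound we turn any accurate unlearner into a sketch. We hide a hypothesis in examples that are then deleted, as [RKL26] hide a mean. Convex duality takes the place of their packing argument.

### 1.1 Preliminaries

Let $\mathcal X$ be a finite feature set and let $\mathcal Y\subset\mathbb R^q$ be compact and convex. Finiteness only serves to avoid measurability issues. Norms are Euclidean, $\mathbb B_d$ is the unit ball, and $\tilde O$ hides powers of $\ln n$. We fix $1\le m\le n/2$.

A *predictor* is any map $f:\mathcal X\to\mathcal Y$, and $H$ is a closed set of at least two predictors. An *example* is a pair $(x,\phi)$, where $\phi:\mathcal Y\to\mathbb R$ is 1-Lipschitz. The label is part of $\phi$; for instance, the absolute loss is $\phi(t)=|t-y|$. For a distribution $P$ with integrable losses and a dataset $B$, write
$$F_P(f):=\mathbb E_{(x,\phi)\sim P}\,\phi(f(x)),\qquad \mathcal E_P(f):=F_P(f)-\min_{h\in H}F_P(h),\qquad L_B(f):=\sum_{(x,\phi)\in B}\phi(f(x)).$$

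Let $\mathcal Y_x:=\operatorname{conv}\{h(x):h\in H\}$ and $\Delta:=\max_x\operatorname{diam}\mathcal Y_x$. With independent uniform $\sigma_i\in\{\pm1\}^q$, let
$$\mathfrak R_n:=\frac1n\max_{x_1,\dots,x_n}\mathbb E\max_{h\in H}\sum_{i=1}^n\langle\sigma_i,h(x_i)\rangle .$$
By Jensen's inequality $n\mathfrak R_n$ is nondecreasing. Khintchine's inequality gives $\mathfrak R_1\ge\Delta/(2\sqrt2)$, so $\Delta\le3n\mathfrak R_n$.

**Approximate unlearning.** We write $\mu\approx_{\varepsilon,\delta}\nu$ if $\mu(E)\le e^\varepsilon\nu(E)+\delta$ and $\nu(E)\le e^\varepsilon\mu(E)+\delta$ for all events $E$. The next two definitions are those used in [RKL26].

**Definition 1.** An algorithm $\tilde{\mathcal A}$ is *$(\varepsilon,\delta)$-unlearning* if $\tilde{\mathcal A}(U,Z)\approx_{\varepsilon,\delta}\tilde{\mathcal A}(\emptyset,Z\setminus U)$ whenever $|Z|=n$, $U\subseteq Z$ and $|U|\le m$. When $\delta=0$ we omit it.

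**Definition 2.** It has *risk* $\alpha$ if $\mathbb E\,\mathcal E_P(\tilde{\mathcal A}(U(Z),Z))\le\alpha$ for $Z\sim P^N$, for every $P$, every $n-m\le N\le n$, and every request rule with $|Z\setminus U(Z)|\ge n-m$. We write $\alpha^*(\varepsilon,\delta)$ for the infimum of the risk over $(\varepsilon,\delta)$-unlearners.

**Definition 3 (Sketching error).** A *$b$-sketch* of $H$ is a family $(\mu_h)_{h\in H}$ of distributions on predictors such that $\mu_h\le e^b\mu_{h'}$ for all $h,h'$. Its *error* is $\sup_{h,x}\mathbb E_{g\sim\mu_h}\|g(x)-h(x)\|$. The infimum of this error over $b$-sketches is $\rho_H(b)$.

Postprocessing preserves the budget $b$, and budgets of independent draws add. Projecting $g(x)$ onto $\mathcal Y_x$ cannot increase the error, so we always assume $g(x)\in\mathcal Y_x$. Averaging $\|h(x)-h'(x)\|\le\|g(x)-h(x)\|+\|g(x)-h'(x)\|$ over $g\sim\mu_h$ shows that
$$\frac{\Delta}{1+e^b}\le\rho_H(b)\le\Delta. \tag{2}$$

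## 2 Upper Bounds for $\varepsilon$-Unlearning

**Our algorithm.** Let $\operatorname{clip}_\gamma(t;c)$ be the projection of $t$ onto the ball of radius $\gamma$ around $c$. It is 1-Lipschitz in $t$, lies on the segment from $c$ to $t$, and is at distance $(\|t-c\|-\gamma)_+$ from $t$.

> **Algorithm 1: Sketch and retrain.** *Parameters:* an $\varepsilon$-sketch $(\mu_h)$ and a radius $\gamma$.
>
> *At training time:*
> 1. Send each point of $Z$ to $B_1$ or $B_2$ by an independent fair coin.
> 2. Compute $\hat h\in\arg\min_{h\in H}L_{B_1}(h)$ and draw $g\sim\mu_{\hat h}$. Store only $(g,B_2)$.
>
> *On a request $U$, possibly empty:*
>
> 3. Replace $B_2$ by $S:=B_2\setminus U$.
> 4. With $\xi_h(x):=(\|h(x)-g(x)\|-\gamma)_+$, compute $h'\in\arg\min_{h\in H}\big[L_S(h)+\sum_{(x,\phi)\in S}\xi_h(x)\big]$.
> 5. Return $x\mapsto\operatorname{clip}_\gamma(h'(x);g(x))$.

**Guarantees of Algorithm 1.**

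**Theorem 1 (Main upper bound).** *Let $K:=\lceil\log_2(1/\eta)\rceil+3$. For every $H$ and every $\varepsilon\ge0$,*
$$\alpha^*(\varepsilon,0)=O\big(\mathfrak R_n+\eta\,\rho_H(\varepsilon/K)\big).$$

We first check the unlearning guarantee. We then bound the risk in terms of the tails of the sketch, and finally show that any sketch can be given light tails.

**Proposition 1.** *Algorithm 1 is $\varepsilon$-unlearning.*

*Proof.* Use the same coins for the retained points in the runs on $(U,Z)$ and $(\emptyset,Z\setminus U)$, and condition on all coins. The two runs have the same $S$. Their laws of $g$ are members of the sketch, so each is at most $e^\varepsilon$ times the other. The output is a function of $(g,S)$. ∎

The proof covers the entire stored state $(g,S)$. It therefore also covers anything computed from that state later.

A *clipper of width $r$* is a family $T$ of 1-Lipschitz maps $T_x:\mathcal Y_x\to\mathcal Y_x$ whose images have diameter at most $r$. We write $Th$ for $x\mapsto T_x(h(x))$. The identity is a clipper of width $\Delta$.

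The vector contraction inequality [Mau16] states that $\mathbb E\max_h\sum_i s_i\psi_i(h(x_i))\le\sqrt2\,\mathbb E\max_h\sum_i\langle\sigma_i,h(x_i)\rangle$ for 1-Lipschitz $\psi_i$ and independent random signs $s_i$. With symmetrization it gives, for $N\le n$ i.i.d. pairs $(x_i,\psi_i)$ with $\psi_i$ 1-Lipschitz on $\mathcal Y_{x_i}$,
$$\mathbb E\max_{h\in H}\sum_{i=1}^N\big(\mathbb E\,\psi(h(x))-\psi_i(h(x_i))\big)\le3n\mathfrak R_n. \tag{3}$$

**Lemma 1 (Deletions inside a band).** *Fix a clipper $T$ of width $r$, and let $B\sim P^N$ with $N\le n$. There is a random variable $V$ with $\mathbb EV\le6n\mathfrak R_n$ such that, for all $h,h'\in H$ and all $U$,*
$$N\big(F_P(Th')-F_P(Th)\big)\le L_{B\setminus U}(Th')-L_{B\setminus U}(Th)+r|U|+V .$$

*Proof.* Let $V:=\max_h[NF_P(Th)-L_B(Th)]+\max_h[L_B(Th)-NF_P(Th)]$. Its mean is bounded by applying (3) with $\psi=\pm\phi\circ T_x$. The left side is at most $L_B(Th')-L_B(Th)+V$, and each point of $B\cap U$ contributes at most $r$ to this difference. ∎

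We also need to average over block sizes. Suppose $N\ge n/2$ points are assigned independently and uniformly to $s$ blocks, and block $j$ has size $N_j$. Then $\mathbb E[1/(N_j+1)]\le s/(N+1)\le2s/n$. Hence, for a random variable $D\le\Delta$ and a constant $A\ge0$,
$$N_j\,\mathbb E[D\mid\text{assignment}]\le A\ \text{ always}\quad\Longrightarrow\quad\mathbb ED\le\frac{2s}{n}(A+\Delta)\le\frac{2s}n(A+3n\mathfrak R_n). \tag{4}$$

**Proposition 2.** *Suppose $\mathbb E_{g\sim\mu_h}(\|g(x)-h(x)\|-\gamma)_+\le\tau$ for all $h$ and $x$. Then Algorithm 1 has risk at most $72\mathfrak R_n+8\eta\gamma+3\tau$.*

*Proof.* Condition on the assignment, so that $B_1$ and $B_2$ are independent samples of sizes $N_1$ and $N_2$. Lemma 1 with the identity clipper and $U=\emptyset$ gives $N_1\mathbb E\,\mathcal E_P(\hat h)\le6n\mathfrak R_n$.

Let $T_x:=\operatorname{clip}_\gamma(\cdot\,;g(x))$. This clipper has width $2\gamma$ and is independent of $B_2$. Since $\|T_xh(x)-h(x)\|=\xi_h(x)$, the choice of $h'$ gives
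$$L_S(Th')\le L_S(h')+\sum_S\xi_{h'}\le L_S(\hat h)+\sum_S\xi_{\hat h}\le L_S(T\hat h)+2\sum_{B_2}\xi_{\hat h}.$$
For every fixed $x$ we have $\mathbb E\,\xi_{\hat h}(x)\le\tau$. So the last sum has mean at most $N_2\tau$, and $\mathbb E[F_P(T\hat h)-F_P(\hat h)]\le\tau$. Lemma 1 now yields
$$N_2\,\mathbb E\big[F_P(Th')-F_P(\hat h)-3\tau\big]\le2\gamma m+6n\mathfrak R_n .$$
Apply (4) with $s=2$ to both blocks and add the results. ∎

Lemma 1 is uniform in $U$. The risk bound therefore holds even if the request depends on $g$ and on the coins.

The next lemma is the median trick of Nemirovski and Yudin [NY83].

**Lemma 2 (Light tails).** *Given a $b$-sketch with error at most $r>0$ and an integer $K\ge4$, there is a $Kb$-sketch such that, for all $h$ and $x$,*
$$\Pr(\|g(x)-h(x)\|>48r)\le2^{-K},\qquad\mathbb E(\|g(x)-h(x)\|-48r)_+\le48r\,2^{-K}.$$

*Proof.* Draw $g_1,\dots,g_K$ independently from $\mu_h$. For each $i$, find the smallest ball centered at $g_i(x)$ that contains more than half of the values $g_1(x),\dots,g_K(x)$. Let $g(x)$ be a center whose ball is smallest.

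Suppose more than half of the values are within $t$ of $h(x)$. Then the chosen ball has radius at most $2t$ and contains one of these values, so $\|g(x)-h(x)\|\le3t$. For $t\ge r$, Markov's inequality and a union bound show that the supposition fails with probability at most $2^K(r/t)^{K/2}$. Hence $\Pr(\|g(x)-h(x)\|>u)\le(12r/u)^{K/2}$ for $u\ge3r$. Evaluate this at $u=48r$, and integrate it over $u\ge48r$. ∎

*Proof of Theorem 1.* Take any $r>\rho_H(\varepsilon/K)$. Lemma 2 gives an $\varepsilon$-sketch that satisfies Proposition 2 with $\gamma=48r$ and $\tau=6\eta r$. Apply Propositions 1 and 2. ∎

## 3 Lower Bounds for $(\varepsilon,\delta)$-Unlearning

**Theorem 2 (Main lower bound).** *For every $H$, every $\varepsilon\ge0$ and every $\delta\le1/4$,*
$$\alpha^*(\varepsilon,\delta)\ge\frac{\eta}{40}\,\rho_H(2\varepsilon+1).$$
*If $q=1$, this already holds for the absolute loss. For $q=1$ we also have $\alpha^*(\varepsilon,\delta)=\Omega(\mathfrak R_n/\ln^{3/2}n+\Delta/\sqrt n)$.*

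The last statement involves no deletions and is proved in Appendix C.

**Lower-bound intuition.** Mix a few examples labeled by $h$ into uninformative data, and then delete them. An accurate unlearner must still approximate $h$. Yet its output must be close to one reference distribution that does not depend on $h$. These are nearly the two properties of a sketch.

The first lemma is a general form of the mixture construction of [RKL26].

**Lemma 3.** *Let $\tilde{\mathcal A}$ be $(\varepsilon,\delta)$-unlearning with risk $\alpha$. Fix $P_0$, and let $\nu$ be the law of $\tilde{\mathcal A}(\emptyset,S)$ for $S\sim P_0^{n-m}$. Let $P=(1-\eta/2)P_0+(\eta/2)P_1$, and suppose $\mathcal E_P(f)\ge0$ for every predictor $f$. Then some distribution $\mu\approx_{\varepsilon,\delta}\nu$ satisfies $\mathbb E_{f\sim\mu}\mathcal E_P(f)\le2\alpha$.*

*Proof.* Generate $Z\sim P^n$ by marking each position with probability $\eta/2$, drawing marked points from $P_1$ and the others from $P_0$. Let $E$ be the event that at most $m$ positions are marked. By Markov's inequality, $\Pr(E)\ge1/2$.

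On $E$, delete the marked positions together with the first unmarked ones, $m$ in total. Otherwise delete nothing. This request is a randomized function of $Z$. It does no more harm than the worst request for each $Z$, so its expected excess risk is at most $\alpha$.

Let $\mu$ be the law of the output given $E$. Nonnegativity of $\mathcal E_P$ gives $\mathbb E_\mu\mathcal E_P\le2\alpha$. Given $E$, the retained data has law $P_0^{n-m}$. Averaging Definition 1 over $(Z,U)$ gives $\mu\approx_{\varepsilon,\delta}\nu$. ∎

*Proof of Theorem 2.* Let $P_0$ be a distribution under which all predictors have the same risk. In general, take $\phi\equiv0$. For the absolute loss, take a label that is uniform on the two endpoints of $\mathcal Y$. Let $\alpha$ and $\nu$ be as in Lemma 3, and fix $r>4\alpha/\eta$.

*Pointwise accuracy.* Fix $h\in H$. For a distribution $D$ on $\mathcal X$, let $P_1$ draw $x\sim D$ and set $\phi=\|\cdot-h(x)\|$. Then $\mathcal E_P(f)=(\eta/2)\,\mathbb E_{x\sim D}\|f(x)-h(x)\|$. Consider the convex set
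$$\mathcal V:=\Big\{\big(\mathbb E_{f\sim\mu}\|f(x)-h(x)\|\big)_{x\in\mathcal X}:\ \mu\approx_{\varepsilon,\delta}\nu\Big\}.$$
By Lemma 3, for every $D$ some $v\in\mathcal V$ has $\langle D,v\rangle<r$. If $\mathcal V$ were disjoint from $(-\infty,r)^{\mathcal X}$, a separating hyperplane would give a distribution $D$ with $\langle D,v\rangle\ge r$ on all of $\mathcal V$. Hence there is $\mu_h\approx_{\varepsilon,\delta}\nu$ such that
$$\mathbb E_{f\sim\mu_h}\|f(x)-h(x)\|<r\quad\text{for every }x.$$
Projecting $f(x)$ onto $\mathcal Y_x$, under $\nu$ and under every $\mu_h$, preserves both properties. So we may assume $f(x)\in\mathcal Y_x$.

*Diameter.* By Markov's inequality, $\nu(\|f(x)-h(x)\|>4e^\varepsilon r)<1/4+\delta\le1/2$. For any two hypotheses the complementary events intersect. Therefore $\Delta\le8e^\varepsilon r$.

*Removing $\delta$.* The measure $\min(\mu_h,e^\varepsilon\nu)$ has mass at least $1-\delta\ge3/4$. Its normalization $\mu_h'$ satisfies $\mu_h'\le\frac43e^\varepsilon\nu$ and has pointwise error at most $\frac43r$. Put $\mu_h'':=(1-e^{-\varepsilon})\mu_h'+e^{-\varepsilon}\nu$. Then
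$$e^{-\varepsilon}\nu\le\mu_h''\le\tfrac43e^\varepsilon\nu .$$
So $(\mu_h'')$ is a $(2\varepsilon+1)$-sketch, and its error is at most $\frac43r+e^{-\varepsilon}\Delta\le10r$. Let $r$ decrease to $4\alpha/\eta$. ∎

## 4 Sharp Bounds for Linear Predictors

Let $\mathcal X\subset\mathbb B_d$, $\mathcal Y=[-1,1]$ and $H=\{\langle w,\cdot\rangle:w\in\mathbb B_d\}$. Then $\mathfrak R_n\le n^{-1/2}$. Since $d$ is arbitrary, this includes kernel methods with kernels bounded by one. We also track the protection given to each user.

**Definition 4.** An algorithm is *$(\varepsilon_0,\delta_0)$-individually unlearning* if
$$\tilde{\mathcal A}(U,Z)\approx_{\varepsilon_0,\delta_0}\tilde{\mathcal A}(U\setminus\{z\},Z\setminus\{z\})$$
whenever $z\in U\subseteq Z$, $|Z|\le n$ and $|Z\setminus U|\ge n-m$.

In words, each deleted user might as well never have joined, whatever the other users did.

**Theorem 3.** *Let $\delta\le1/4$. For the lower bounds, assume that $\mathcal X$ contains $n$ orthonormal vectors.*

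*(a) The minimax risk is*
$$\alpha^*(\varepsilon,\delta)=\Theta\left(\frac1{\sqrt n}+\eta\min\Big\{1,\sqrt{\frac{\ln(1/\eta)}{\varepsilon}}\Big\}\right).$$

*(b) For convex losses, this risk is attained by an $\varepsilon$-unlearner that solves at most two convex programs over $\mathbb B_d$ and performs $O(nd)$ other operations. For every $\delta_0\in(0,1)$, the same algorithm is $\big(O(\frac\varepsilon m\sqrt{\ln(2/\delta_0)}),\delta_0\big)$-individually unlearning.*

*(c) Every $(\varepsilon,\delta)$-unlearner that ignores the request has risk $\Omega(\sqrt{\eta/(1+\varepsilon)})$.*

Part (a) with $\varepsilon=0$ covers every form of retraining, and part (c) covers every DP baseline. The proof also shows $\rho_H(b)=O(b^{-1/2})$, so the order of $K$ in Theorem 1 cannot be reduced.

*Proof.* **Upper bound in (a).** If $\varepsilon<\max\{1,\ln(1/\eta)\}$, retrain from scratch. By Lemma 1 the risk is $O(n^{-1/2}+\eta)$. Otherwise put $k:=\min\{\lfloor\varepsilon\rfloor,m\}$ and
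$$a_w(v):=\tfrac15e^{\|w\|^2/2}\sin\langle w,v\rangle\in[-\tfrac13,\tfrac13].$$
Draw $v\sim N(0,I_d)$ and negate it with probability $(1-a_w(v))/2$. Since $a_w$ is odd, the result has density $1+a_w$ with respect to $N(0,I_d)$. By Gaussian integration by parts, its mean is $\frac15e^{\|w\|^2/2}\,w\,\mathbb E\cos\langle w,v\rangle=w/5$.

Take $k$ independent copies $v_1,\dots,v_k$, and let $g(x)$ be the projection of $\frac5k\sum_i\langle v_i,x\rangle$ onto $\mathcal Y_x$. Likelihood ratios are at most $2^k\le e^\varepsilon$, so this is an $\varepsilon$-sketch.

The density is at most $4/3$, so each $\langle v_i,x\rangle$ is sub-Gaussian with an absolute constant. Hence $\Pr(|g(x)-\langle w,x\rangle|>t)\le2e^{-ckt^2}$ for an absolute $c>0$. With $\gamma:=\sqrt{\ln(1/\eta)/(ck)}$ we may take
$$\tau=\int_\gamma^\infty2e^{-ckt^2}dt=O(\eta/\sqrt k).$$
Proposition 2 gives risk $O(n^{-1/2}+\eta\sqrt{\ln(1/\eta)/k})$. If $k=m$, the second term is $\sqrt{\eta\ln(1/\eta)/n}\le n^{-1/2}$, so capping $k$ costs nothing.

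**Part (b).** Step 4 is convex in $w$. In step 2, add the regularizer $\frac\Lambda2\|w\|^2$ with $\Lambda:=m/\sqrt k$. This raises the empirical loss by at most $\Lambda/2$, and so by (4) it raises the risk bound by at most $2\eta/\sqrt k$. Proposition 1 is unaffected.

Condition on the coins. A deleted point in $B_2$ has no effect on the output. By strong convexity, removing a point from $B_1$ moves the minimizer from $w$ to some $w'$ with $\zeta:=\|w-w'\|\le1/\Lambda$. We have
$$|a_w(v)-a_{w'}(v)|\le\tfrac13\big(|\langle w-w',v\rangle|+\zeta\big),$$
and both densities lie in $[2/3,4/3]$. The log-likelihood ratio of one copy therefore has sub-Gaussian norm $O(\zeta)$. Its mean is at most the $\chi^2$-divergence, which is $O(\zeta^2)$.

With probability $1-\delta_0$, the total over $k$ copies is $O(k\zeta^2+\zeta\sqrt{k\ln(2/\delta_0)})$. The same holds with $w$ and $w'$ exchanged. Since $\zeta\sqrt k\le k/m\le1$, the claim follows.

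**Lower bound in (a).** The term $n^{-1/2}$ comes from Theorem 2. Put
$$s:=\lceil4/\eta\rceil,\qquad k:=\lceil2(\varepsilon+2)/\ln(1/\eta)\rceil .$$
It suffices to prove $\alpha=\Omega(\eta/\sqrt k)$. If $ks>n$, then $\eta/\sqrt k=O(n^{-1/2})$ and we are done. Otherwise choose orthonormal $x_{a,i}\in\mathcal X$ for $a\in[k]$ and $i\in[s]$.

Use the absolute loss. Let $P_0$ be uniform on these vectors, with label $0$. For $\theta\in[s]^k$, let $P_1$ be uniform on the vectors $x_{a,\theta_a}$, with label $k^{-1/2}$. Let $P$ be the mixture in Lemma 3, and put $w_\theta:=k^{-1/2}\sum_ax_{a,\theta_a}$.

Each vector carries mass $u/k$ with label $0$, where $u:=(1-\eta/2)/s\in[\eta/7,\eta/4]$. Each $x_{a,\theta_a}$ carries at least twice that mass with label $k^{-1/2}$. Thus $w_\theta$ is optimal among all predictors, and
$$\mathcal E_P(f)\ge\frac uk\sum_{a,i}\big|f(x_{a,i})-\langle w_\theta,x_{a,i}\rangle\big| .$$

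Guess $\theta_a$ by $\arg\max_if(x_{a,i})$. Each wrong guess contributes at least $k^{-1/2}$ to the sum. Let $G_\theta$ be the set of $f$ for which at least half of the guesses are right. For fixed $f$ and uniform $\theta$,
$$\Pr(f\in G_\theta)\le2^ks^{-k/2}\le\eta^{k/2}\le e^{-\varepsilon-2}.$$
So $\nu(G_\theta)\le e^{-\varepsilon-2}$ for some $\theta$. The corresponding $\mu$ from Lemma 3 has $\mu(G_\theta)\le e^{-2}+\frac14<\frac12$. Hence $2\alpha\ge u/(4\sqrt k)$.

**Part (c).** Suppose $\tilde{\mathcal A}(U,Z)=\mathcal A(Z)$. Now put $s:=\lceil2/\eta\rceil$ and $k:=\lceil8(\varepsilon+2)\rceil$. We prove the bound $\Omega((ks)^{-1/2})$, and may again assume $ks\le n$.

Let $x$ be uniform on $s$ groups of $k$ orthonormal vectors. Give $x$ the label $\theta_x/\sqrt{ks}$, where the signs $\theta_x$ are independent and uniform. Some hypothesis has zero absolute loss.

Fix a group. With probability at least $1/2$, at most $m$ samples fall in it. Condition on such features and delete those samples. The run on the retained data is independent of the signs in this group. By Hoeffding's inequality, it predicts at least $3/4$ of them correctly with probability at most $e^{-k/8}\le e^{-\varepsilon-2}$. So $\mathcal A(Z)$ does this with probability less than $1/2$.

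In expectation, $\mathcal A(Z)$ therefore misses at least $1/16$ of the signs in every group. Its risk is at least $1/(16\sqrt{ks})$. ∎

**Remark 1 (Outputs in $H$).** Suppose $\mathcal X\supseteq\{\pm d^{-1/2}\}^d$ and the output must be a vector $w\in\mathbb B_d$. In Lemma 3, take an uninformative $P_0$, and let $P_1$ be a single point $x$ with label $1$. Then $\mathcal E_P(w)=\frac\eta2(1-\langle w,x\rangle)$. For fixed $w$ and uniform $x\in\{\pm d^{-1/2}\}^d$, we have $\Pr(\langle w,x\rangle\ge\frac12)\le e^{-d/8}$. As in part (a), the risk is $\Omega(\eta)$ whenever $\varepsilon\le d/8-2$. So the threshold $\varepsilon\approx d$ of [RKL26] returns when outputs must lie in $H$.

## 5 Matching Bounds for Individual Unlearning

We return to arbitrary classes and require a pure guarantee for each user.

**Theorem 4.** *Let $0<\varepsilon_0\le1$ and $\Psi:=\max_{1\le k\le m}k\,\rho_H(k\varepsilon_0)$. Every $(\varepsilon_0,0)$-individual unlearner has risk $\Omega(\Psi/n)$, and also $\Omega(\mathfrak R_n/\ln^{3/2}n)$ if $q=1$. Algorithm 2 is $(\varepsilon_0,0)$-individually unlearning and has risk*
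$$O\Big(\mathfrak R_n\ln^2n+\frac\Psi n\ln^3n\Big).$$

**Our algorithm.** We halve the width of a clipper repeatedly, using fresh data each time. For a clipper $T$ of width $r$ and a predictor $g$ with $g(x)\in\mathcal Y_x$, define
$$T^g_x(t):=\operatorname{clip}_{r/4}\big(T_xt;\,T_xg(x)\big),\qquad\xi_{g,h}(x):=\big(\|T_xh(x)-T_xg(x)\|-r/4\big)_+ .$$
Then $T^g$ is a clipper of width $r/2$, and $\|T^g_xh(x)-T_xh(x)\|=\xi_{g,h}(x)\in[0,r]$.

Put $r_j:=2^{-j}\Delta$ and $k_j:=\lceil100\Psi/r_j\rceil$. Let $J$ be the largest $j\ge1$ with $k_j\le m$, or $0$ if there is none. For $1\le j\le J$ we have $\rho_H(k_j\varepsilon_0)\le\Psi/k_j<r_j/96$. So Lemma 2 gives a sketch with budget $b_j:=(\lceil\log_2n\rceil+3)k_j\varepsilon_0$ such that
$$\Pr(\|g(x)-h(x)\|>r_j/2)\le\frac1{2n}\quad\text{for all }h,x. \tag{5}$$
Let $\nu_j$ be any fixed member of this sketch.

> **Algorithm 2: Narrow the band and retrain.**
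>
> 1. Assign the points independently and uniformly to blocks $B_1,\dots,B_{J+1}$. Let $T$ be the identity.
> 2. For $j=1,\dots,J$, with $r=r_{j-1}$: define
> $$Q(g):=\min_{h\in H}\Big[L_{B_j}(Th)+2\sum_{(x,\phi)\in B_j}\xi_{g,h}(x)\Big],$$
> draw $g$ with density proportional to $e^{-\varepsilon_0Q(g)/(3r)}$ with respect to $\nu_j$, and replace $T$ by $T^g$.
> 3. Store only $(T,B_{J+1})$. On a request $U$, return $Th'$, where $h'$ minimizes $L_{B_{J+1}\setminus U}(Th)$ over $H$.

Step 2 is an exponential mechanism [MT07]. The main difficulty is that $g$ could overfit its block. A direct bound would charge $r\sqrt{b_j/n}$ for this, which can exceed the claimed risk. The penalty in $Q$ lets us use the following inequality instead. It is of the infimum-convolution type studied by Samson [Sam07], and we include a proof. We write $Pu:=\mathbb E\,u(x)$.

**Lemma 4.** *Let $x_1,\dots,x_N\in\mathcal X$ be i.i.d., and let $\mathcal G$ be a compact set of pairs $(c,u)$ with $c\in\mathbb R$ and $u:\mathcal X\to[0,\frac12]$. Then*
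$$\ln\mathbb E\exp\max_{\mathcal G}\Big[c+\sum_i\big(\tfrac12Pu-u(x_i)\big)\Big]\le\mathbb E\max_{\mathcal G}\Big[c+\sum_i\big(Pu-u(x_i)\big)\Big].$$

*Proof.* First let $N=1$. Put $G(x):=\max_{\mathcal G}[c+\frac12Pu-u(x)]$, attained at $(c_x,u_x)$. Then $G(x)-G(x')\le u_x(x')\le\frac12$. For an independent copy $x'$,
$$\operatorname{Var}G=\mathbb E\big(G(x)-G(x')\big)_+^2\le\tfrac12\mathbb E_xPu_x .$$
Since $e^t\le1+t+t^2$ for $t\le1$, we get $\ln\mathbb Ee^G\le\mathbb EG+\operatorname{Var}G\le\mathbb E_x[c_x+Pu_x-u_x(x)]$. This proves the case $N=1$.

For larger $N$, let $\bar{\mathcal G}$ consist of the pairs
$$\bar c=\mathbb E_x[c_x+Pu_x-u_x(x)],\qquad\bar u=\mathbb E_xu_x,$$
over all maps $x\mapsto(c_x,u_x)\in\mathcal G$. This set also satisfies the hypotheses. For any $a\in\mathbb R$, maximizing separately for each value of $x_N$ gives
$$\mathbb E_{x_N}\max_{\mathcal G}\Big[c+\sum_{i<N}\big(aPu-u(x_i)\big)+Pu-u(x_N)\Big]=\max_{\bar{\mathcal G}}\Big[\bar c+\sum_{i<N}\big(aP\bar u-\bar u(x_i)\big)\Big].$$
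Integrate out $x_N$ using the case $N=1$, and apply this identity with $a=\frac12$. Then apply the induction hypothesis to $\bar{\mathcal G}$, followed by the identity with $a=1$. ∎

Write $\operatorname{opt}(T):=\min_{h\in H}F_P(Th)$.

**Lemma 5 (One stage).** *Fix the clipper $T$ entering stage $j$. Write $r=r_{j-1}$ and $b=b_j$, and let $B=B_j\sim P^N$ with $N\le n$. Then*
$$N\,\mathbb E[\operatorname{opt}(T^g)-\operatorname{opt}(T)]\le12n\mathfrak R_n+7r(b+1)/\varepsilon_0 .$$

*Proof.* Let $Q_0:=\min_hL_B(Th)$, attained at $h^\circ$. Clearly $Q\ge Q_0$. By (5) and a union bound, with probability at least $1/2$ a sketch of $h^\circ$ is within $r/4$ of $h^\circ$ on all of $B$. This event has $\nu_j$-mass at least $e^{-b}/2$. On it $Q(g)=Q_0$, because each $T_x$ is 1-Lipschitz.

It follows that the density of $g$ given $B$, with respect to $\nu_j$, is at most
$$2e^b\exp\big(-\varepsilon_0(Q(g)-Q_0)/(3r)\big)\le2e^b. \tag{6}$$
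Hence $\mathbb E\exp(\varepsilon_0(Q(g)-Q_0)/(3r))\le2e^b$. Jensen's inequality gives $\mathbb E[Q(g)-Q_0]\le3r(b+1)/\varepsilon_0$.

Next put $W(g):=\max_h\sum_{(x,\phi)\in B}(P\xi_{g,h}-2\xi_{g,h}(x))$. For fixed $g$, the value $\xi_{g,h}(x)$ is a 1-Lipschitz function of $h(x)$. Lemma 4 with $u=\xi_{g,h}/(2r)$, followed by (3), gives
$$\ln\mathbb E_B\,e^{W(g)/(4r)}\le3n\mathfrak R_n/(2r).$$
The prior $\nu_j$ does not depend on $B$. By (6), passing to the random $g$ therefore multiplies this moment bound by at most $2e^b$. So $\mathbb EW(g)\le6n\mathfrak R_n+4r(b+1)$.

Finally, let $h$ attain $Q(g)$ and let $h^*$ attain $\operatorname{opt}(T)$. By Lemma 1 with $U=\emptyset$,
$$\begin{aligned}N\big(\operatorname{opt}(T^g)-\operatorname{opt}(T)\big)&\le N\big(F_P(Th)-F_P(Th^*)\big)+N\,P\xi_{g,h}\\&\le L_B(Th)-L_B(Th^*)+V+2\sum_B\xi_{g,h}+W(g)\\&\le Q(g)-Q_0+V+W(g).\end{aligned}$$
Take expectations and use $\varepsilon_0\le1$. ∎

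*Proof of Theorem 4.* **Unlearning.** Condition on the assignment. A deleted point in $B_{J+1}$ has no effect. A point $(x,\phi)\in B_j$ with $j\le J$ enters only stage $j$. Given the current $T$, it adds to $Q(g)$ an amount in $[a,a+3r]$, where $a=\min_t\phi(T_xt)$ does not depend on $g$. So it changes the density of $g$ by a factor in $[e^{-\varepsilon_0},e^{\varepsilon_0}]$. The remaining steps are postprocessing.

**Excess risk.** By (2), $\Psi\ge\rho_H(\varepsilon_0)\ge\Delta/4$. Hence $25\cdot2^j\le k_j\le104\Psi/r_j$ and $J\le\log_2m$. For $1\le j\le J$, the bound $\rho_H(k_j\varepsilon_0)\le\Delta/200$ and (2) force $k_j\varepsilon_0\ge1$. Therefore
$$r_{j-1}(b_j+1)/\varepsilon_0=O(\Psi\ln n).$$
The maximality of $J$ gives $mr_J\le200\Psi$.

The excess risk is the sum of the $J$ increments of $\operatorname{opt}(T)$ and the final term $F_P(Th')-\operatorname{opt}(T)$. Each of these is at most $\Delta$. Given the assignment, each block is independent of the clipper built before it. By Lemma 5 for the increments and Lemma 1 for the final term, each conditional mean times the size of its block is $O(n\mathfrak R_n+\Psi\ln n)$. Apply (4) with $s=J+1$, and sum the $J+1$ terms.

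**Lower bound.** The sampling bound in Appendix C holds for every algorithm. Removing users one at a time shows that the algorithm is $k\varepsilon_0$-unlearning for up to $k$ deletions. So Theorem 2 gives
$$\alpha\ge\frac{k}{40n}\rho_H(2k\varepsilon_0+1)\quad\text{for every }1\le k\le m .$$
Let $k$ attain $\Psi$. If $k\varepsilon_0\ge4$, apply this bound to $k'=\lfloor k/4\rfloor\ge k/8$, for which $2k'\varepsilon_0+1\le k\varepsilon_0$. Otherwise apply it to $k$ itself, since (2) gives $\rho_H(2k\varepsilon_0+1)\ge\rho_H(k\varepsilon_0)/(1+e^9)$. ∎

## 6 Conclusion

For Lipschitz losses, the accuracy that approximate unlearning can recover is governed by how well a hypothesis can be sketched. The number of parameters is not the right measure. Thresholds have one parameter, yet gain nothing until $\varepsilon$ is of order $\ln|\mathcal X|$. Linear predictors and norm-bounded networks may have any number of parameters, yet gain polynomially while the privacy loss of each user tends to zero.

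Three questions remain. The logarithm between Theorems 1 and 2 is needed for linear predictors, and a finer invariant might determine it for every class. Curved losses may allow faster rates than the Lipschitz analysis gives. Finally, Algorithm 2 is not efficient in general, and we do not know whether its pure guarantee can be achieved in polynomial time, even for linear predictors.

## Appendix A. Additional Related Work

**Utility of unlearning.** Population risk under adversarial deletions was introduced in [SAKS21]. Huang and Canonne [HC23] analyze unlearning through DP, and Xie, Zhang and Li [XZL26] prove minimax results for efficient parametric unlearning. Cianfarani and Cohen [CC26] study how different kinds of requests harm a retrained model. Keeping a private base model and fine-tuning it on the retained data has been proposed as a way to save time [DJS25]. Our band has a different purpose, which is to be more accurate than retraining. Like retraining, Definitions 1 and 4 do not protect against an observer who also holds the model released before the request; see [CKNS26].

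**Private learning.** For binary classes, sketches are closely related to probabilistic representations [BNS13] and one-way communication [FX15], which govern pure private learning; see [LWY24] for agnostic rates. The duality step in Theorem 2 parallels the use of Yao's principle in [FX15]. Dimension-free DP bounds for linear models, obtained with outputs outside the norm ball, appear in [JT14, ABG+22, BMS22]. Our linear sketch is a smooth variant of the vector randomizers of [DJW13]. Definition 4 is in the spirit of one-sided DP [KDH+20]. Algorithm 2 draws on clipping around a coarse private estimate [KV18, BDKU20] and on algorithmic chaining [CGGG17, BBNS19].

**The strongly convex setting.** We justify the claim made in the introduction with a radial form of the staircase mechanism [GV14]. Suppose deletions move the empirical minimizer by at most $r$. Let $\varepsilon\ge(d+2)\ln2$ and $\tau:=2re^{-\varepsilon/(d+2)}\le r$. At training time, add noise $v$ with density proportional to $\exp(-\varepsilon\lceil(\|v\|-\tau)_+/r\rceil)$. A shift of length at most $r$ changes this density by a factor of at most $e^\varepsilon$, so requests can be ignored. Summing over shells,
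$$\mathbb E\|v\|^2\le\tau^2+\tau^{-d}\sum_{j\ge1}e^{-\varepsilon j}\big((j+1)r\big)^{d+2}\le\tau^2\Big(1+\sum_{j\ge1}(j+1)2^{-j}\Big)=4\tau^2 .$$
This is the order of the squared error of the unlearner in [RKL26].

## Appendix B. Sketching Errors of Other Classes

### B.1 Neural networks

Let $H_0$ be the linear class of Section 4. Let $H_{l+1}$ consist of the functions $\sum_ia_i\operatorname{relu}(u_i)$ with $u_i\in H_l$ and $\sum_i|a_i|\le1$. The width may be unbounded or limited to any number at least two.

**Corollary 1.** *Fix the depth $l$, let $\delta\le1/4$, and let $\mathcal X$ contain $n$ orthonormal vectors. For $H_l$,*
$$\alpha^*(\varepsilon,\delta)=\tilde\Theta\Big(\frac1{\sqrt n}+\frac{\eta}{\sqrt{1+\varepsilon}}\Big).$$
*For $0<\varepsilon_0\le1$, the minimax risk of $(\varepsilon_0,0)$-individual unlearning is $\tilde\Theta\big(n^{-1/2}+\min\{m,\sqrt{m/\varepsilon_0}\}/n\big)$.*

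*Proof.* The contraction inequality gives $\mathfrak R_n\le2^l/\sqrt n$. We claim that for $b\ge1$ the class $H_l$ has a $b$-sketch with pointwise root-mean-square error at most $A_l(b)/\sqrt b$, where $A_l(b):=C^{l+1}\ln^l(b+2)$ and $C$ is a large absolute constant. Section 4 proves this for $l=0$. The induction step uses multilevel Monte Carlo [Gil08], in the spirit of approximate description length [DG19].

For $b<3$ the zero predictor suffices. Otherwise let $J$ be the largest integer with $3(J+1)4^J\le b$, and put $A:=A_l(b)$. Write $h=\sum_ia_i\operatorname{relu}(u_i)$, padding with the zero function so that $\sum_i|a_i|=1$. For $0\le j\le J$, define a random function $Y_j$ as follows.

1. Draw $i$ with probability $|a_i|$.
2. Let $s=3\operatorname{sign}(a_i)$ with probability $2/3$, and its negative otherwise.
3. Independently draw a $4^j$-sketch $g_j$ and a $4^{j-1}$-sketch $g_{j-1}$ of $u_i$, with $g_{-1}:=0$.
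4. Set $Y_j:=s\,(\operatorname{relu}(g_j)-\operatorname{relu}(g_{j-1}))$.

The laws of $Y_j$ for any two choices of sign and unit are within a factor $e^{3\cdot4^j}$. The same is then true of their mixtures. Also $\mathbb EY_j(x)^2\le81A^24^{-j}$. Since $\mathbb E[s\mid i]=\operatorname{sign}(a_i)$, the means telescope, and $|\sum_{j\le J}\mathbb EY_j(x)-h(x)|\le A2^{-J}$.

Average $4^{J-j}$ independent copies of each $Y_j$, and sum over $j$. The budget is at most $3(J+1)4^J\le b$. The error is at most $A2^{-J}(1+9\sqrt{J+1})=O(A\ln(b+2)/\sqrt b)$. This proves the claim. Theorems 1 and 4 now give the upper bounds, where we may assume $\varepsilon\le n$.

For the lower bounds, the identity $u/2=\frac12\operatorname{relu}(u)-\frac12\operatorname{relu}(-u)$ shows that $H_l\supseteq2^{-l}H_0$. The comparator in the proof of Theorem 3(a) is optimal among all predictors. That proof therefore applies to $H_l$ after the labels are scaled by $2^{-l}$. For individual unlearning, apply it with $\varepsilon=m\varepsilon_0$. ∎

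### B.2 Nonconvex stochastic optimization

Let $\mathcal X$ be a single point and $H=\mathcal Y=\mathbb B_d$. This is stochastic optimization with arbitrary Lipschitz losses, and $\mathfrak R_n\le\sqrt{d/n}$. Here
$$\tfrac14e^{-b/d}\le\rho_H(b)\le5e^{-b/(d+1)}.$$

For the upper bound, put $p:=e^{-b/(d+1)}$ and take a $3p$-net of size at most $p^{-d}$. Release a uniform net point with probability $p$, and the nearest net point otherwise. The budget is at most $b$, and the error is at most $3p+2p$.

For the lower bound, take a sketch with error at most $r$ and fix one of its members $\nu$. Markov's inequality gives $\nu(\|g-h\|\le2r)\ge e^{-b}/2$ for every $h$. Averaging over uniform $h\in\mathbb B_d$ gives $(2r)^d\ge e^{-b}/2$.

### B.3 Binary classification

Let $H\subseteq\{0,1\}^{\mathcal X}$ and $\mathcal Y=[0,1]$. The absolute loss is then the error of a randomized classifier. Let $c_H$ be the public-coin one-way communication complexity of $(h,x)\mapsto h(x)$ with error $1/3$. It equals the probabilistic representation dimension up to constants, and it is $\Theta(\ln|\mathcal X|)$ for thresholds [FX15].

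Suppose $\rho_H(b)<1/8$. Publicly draw $\lceil3e^b\rceil$ predictors from a fixed member $\nu$ of a sketch with error below $1/8$. The holder of $h$ accepts each with probability $e^{-b}\,d\mu_h/d\nu$ and sends the first accepted index. No predictor is accepted with probability at most $e^{-3}$. An accepted predictor has law $\mu_h$, so rounding its value at $x$ errs with probability at most $1/4$. Thus $c_H\le2b+3$. By Theorem 2, the penalty is $\Omega(\eta)$ whenever $4\varepsilon+5<c_H$.

Conversely, repeat an optimal protocol an odd number $k$ of times, and decode by majority. With probability $e^{-k}$, replace the whole message by a uniform one. The decoded function is a $k(c_H+1)$-sketch with error at most $e^{-k/18}+e^{-k}$. Hence $\rho_H(b)=O(e^{-b/(18(c_H+1))})$.

## Appendix C. The Sampling Term

We prove the last statement of Theorem 2 by standard arguments. Let $q=1$, and let any learner have risk $\alpha$ on $n$ samples. Rescale so that $\Delta=1$.

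Let $\operatorname{fat}_\gamma$ be the largest $k$ for which there are points $x_1,\dots,x_k$ and levels $s_1,\dots,s_k$ with the following property: for every $\theta\in\{\pm1\}^k$, some $h\in H$ has $\theta_i(h(x_i)-s_i)\ge\gamma$ for all $i$.

Given such points, put $\beta:=\frac14\min\{1,\sqrt{k/n}\}$. Let $P_\theta$ choose $i$ uniformly, draw $y\in\{\pm1\}$ with mean $\beta\theta_i$, and output $x_i$ with the loss $\phi(t)=-y\operatorname{clip}_\gamma(t-s_i;0)$. Then
$$\mathcal E_{P_\theta}(f)=\frac\beta k\sum_i\big(\gamma-\theta_i\operatorname{clip}_\gamma(f(x_i)-s_i;0)\big).$$

If $\theta$ and $\theta'$ differ in one coordinate, then $\mathrm{KL}(P_\theta^n\|P_{\theta'}^n)\le3\beta^2n/k\le3/16$. Their total variation distance is thus below $1/2$. Pairing such sign vectors shows that each summand has mean at least $\gamma/2$ under uniform $\theta$. Hence
$$\alpha\ge\frac\gamma8\min\Big\{1,\sqrt{\operatorname{fat}_\gamma/n}\Big\}.$$
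Since $\operatorname{fat}_{1/2}\ge1$, we get $\alpha\ge1/(16\sqrt n)$. We also get $\operatorname{fat}_\gamma\le64n\alpha^2/\gamma^2$ for all $\gamma>8\alpha$.

Subtracting a fixed hypothesis makes $H$ bounded by one, and changes neither $\mathfrak R_n$ nor $\operatorname{fat}_\gamma$. For such classes, Mendelson and Vershynin [MV03, Theorem 1] show that the $L_2$ covering numbers under any probability measure satisfy $\ln\mathcal N(t)\le C\operatorname{fat}_{ct}\ln(2/t)$ for $0<t<1$, with absolute constants $C,c>0$. Dudley's entropy bound with cutoff $a:=\min\{1,8\alpha/c\}$ gives
$$\mathfrak R_n\le4a+12\int_a^1\sqrt{\frac{C\operatorname{fat}_{ct}\ln(2/t)}n}\,dt=O\big(\alpha\ln^{3/2}(2/a)\big)=O\big(\alpha\ln^{3/2}n\big).\qquad∎$$
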